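# An optimal proximal method and the matrix-vector complexity of compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearized augmented Lagrangian methods, like most solvers for compressive sensing, access the sensing matrix only through matrix-vector products. We determine how many products a deterministic method needs, in the worst case, to recover an $s$-sparse vector in the unit ball of $\mathbb R^n$ to accuracy $2^{-J}$. The matrix is assumed to have the robust null space property with a fixed constant $\rho\in(0,1)$ and restricted condition number $\kappa$. For $n/s\le e^\ell$, $\kappa\ge48$, $\ell\ge2$ and $J\ge3$, the answer is

$$\kappa J+\min\bigl\{\kappa^2,\ (\kappa\ell J)^{2/3}+\kappa\sqrt{J\ln\ell}\bigr\},$$

up to factors depending only on $\rho$. In particular, at fixed accuracy and for $\kappa\ge\ln^2(n/s)$, the cost is of order $\kappa\sqrt{\ln\ln(n/s)}$. The upper bound is attained by a new proximal method, which also tolerates noise and approximate sparsity. Its subproblems are explicit convex programs, assumed to be solved exactly. The lower bound holds for all sufficiently large $s$, already with $\mathcal O_\rho(s\ln(n/s))$ measurements.

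**MSC:** 90C25; 90C60; 94A12

**Keywords:** proximal method; compressive sensing; null space property; matrix-vector complexity; lower bound

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, and let $u\in\mathbb R^n$ have at most $s$ nonzero entries. Compressive sensing recovers $u$ from $b=Au$, usually through the linearly constrained convex program

$$\min\{\|x\|_1 \mid Ax=b,\ x\in\mathbb R^n\}. \tag{1}$$

The standard condition for stable recovery by (1) is the robust null space property [1]. Together with the norm of $A$ on sparse vectors, it defines a restricted condition number $\kappa$ (see Assumption 2.1). Two examples show the range of $\kappa$.

- If the restricted isometry constant of $A$ satisfies $\delta_{2s}\le0.6$, the property holds with $\kappa=\mathcal O(1)$ [1, Theorem 6.13].
- If the measurements are then mixed or rescaled by an invertible matrix $D$, the property persists, and $\kappa$ may grow by the condition number of $D$.

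A common solver for (1) is the proximal augmented Lagrangian method (PALM)

$$\begin{cases}x^{k+1}=\arg\min_x\bigl\{\|x\|_1+\frac{\beta_k}{2}\|Ax-b+\lambda^k/\beta_k\|^2+\frac12\|x-x^k\|_{G_k}^2\bigr\},\\ \lambda^{k+1}=\lambda^k+\gamma\beta_k(Ax^{k+1}-b).\end{cases} \tag{2}$$

With $G_k=\tau_kI-\beta_kA^\top A$, an iteration consists of a shrinkage, one product with $A$ and one with $A^\top$. He et al. [2] allowed $G_k$ to be indefinite in order to lengthen the steps.

Sun and Liu [3] combined indefinite proximal terms with acceleration, aiming at an $\mathcal O(1/t^2)$ rate with easy subproblems, and applied their method to compressive sensing. The summation in their proof needs a nonincreasing sequence of matrices $D_k$, and their linearized version does not have one. Indeed, Ouyang and Xu [4] showed that $\mathcal O(1/t)$ is the best rate obtainable from matrix-vector products on general linearly constrained convex programs. A faster rate must therefore come from the structure of compressive sensing. The question is how much this structure gives.

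Several upper bounds are known. Hard thresholding reaches accuracy $\varepsilon$ in $\mathcal O(\ln(1/\varepsilon))$ iterations when a restricted isometry constant is small [5]. An accelerated homotopy method is available under a related restricted eigenvalue condition [6]. Under null space conditions alone, restarted methods converge linearly [7–9]. The bounds in [8, 9] are of order $\eta\|A\|\ln(1/\varepsilon)$, where $\eta$ is the robustness constant, and $\eta\|A\|$ is never less than $\sqrt{n/m}$. Non-Euclidean proximal terms typically replace powers of $n$ by powers of $\ln n$ [10, 11].

On the side of lower bounds, a linear system with condition number $\kappa$ requires order $\kappa\ln(1/\varepsilon)$ products [12, 13]. This bound does not reflect the cost of finding the support. For $\ell_2$-$\ell_1$ matrix games, where only the column norms are bounded, the complexity $\varepsilon^{-2/3}$ is known up to logarithmic factors [14, 15]. In compressive sensing the dependence on the dimension lies in just such factors.

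In this paper we determine the complexity up to constant factors in all three parameters. Put

$$\Psi(\kappa,\ell,J)=\kappa J+\min\bigl\{\kappa^2,\ (\kappa\ell J)^{2/3}+\kappa\sqrt{J\ln\ell}\bigr\}. \tag{3}$$

Fix the null space constant $\rho$, and let $\kappa\ge48$, $\ell\ge2$ and $J\ge3$. We prove that order $\Psi(\kappa,\ell,J)$ products are necessary and sufficient for a deterministic method to reach accuracy $2^{-J}$, in the worst case over all dimensions with $n/s\le e^\ell$. When $\kappa\ge\ell^2$ and $\ell=\ln(n/s)$, this is of order

$$\kappa\sqrt{J\bigl(J+\ln\ln(n/s)\bigr)}.$$

Thus a cost linear in $\kappa$ cannot be free of the dimension, but the price is only the square root of an iterated logarithm. In the same range, once $2^{-J}\le1/\ln(n/s)$, the cost has the same order as that of conjugate gradients on a support known in advance.

Our method uses mutually orthogonal residuals as in Craig's method [16], Bregman projections onto level sets as in [17], and restarts as in [7–9]. It also uses the multiplicative update of Cesa-Bianchi et al. [18], with coordinatewise rates as in [19]. The new ingredient is a rule for restarting single coordinates, based on a bound for the number of coordinates that can fluctuate strongly. The lower bound uses a resisting oracle [12] and the rounding argument of Beck and Fiala [20]. Its new ingredient is a construction of sensing matrices from martingales.

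Section 2 contains the assumptions and three lemmas. Section 3 presents the method and its complexity, and Section 4 proves the matching lower bound. Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$. The largest entries of a vector are always meant in absolute value, and $\sigma(x)$ is the $\ell_1$-distance from $x$ to the $s$-sparse vectors. The letters $C$ and $C_\rho$ denote positive constants that may change from line to line. The first is absolute, and the second depends only on $\rho$. Throughout, $\ell\ge2$ and $s\le n\le se^\ell$.

**Assumption 2.1** There are $\rho\in(0,1)$ and $\eta,L>0$ such that, for all $h\in\mathbb R^n$ and all $S$ with $|S|\le s$,

$$\|h_S\|\le\frac{\rho}{\sqrt s}\|h_{S^c}\|_1+\eta\|Ah\|,\qquad \|Ah_S\|\le L\|h_S\|. \tag{4}$$

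We put $\kappa=\eta L\ge1$ and $K=1/(1-\rho)$.

The first inequality is the robust null space property. The second holds for every matrix with a suitable $L$. Dually, it says that any $s$ entries of $A^\top y$ have norm at most $L\|y\|$. Hence

$$\text{fewer than } s \text{ entries of } A^\top y \text{ exceed } L\|y\|/\sqrt s \text{ in absolute value.} \tag{5}$$

**Definition 2.1** A *matrix-vector method* is a deterministic procedure that knows $b$, the dimensions and the constants above. It learns about $A$ only by requesting products $Ax$ or $A^\top y$, for vectors chosen adaptively. All other computation is free.

Let $t^*_\rho(\kappa,\ell,\varepsilon)$ be the least $t$ with the following property. For all $s,m,n$ with $s\le n\le se^\ell$, some method using at most $t$ products returns $x$ with $\|x-u\|\le\varepsilon$ whenever $A$ satisfies Assumption 2.1, $u$ is $s$-sparse, $\|u\|\le1$ and $b=Au$.

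By scaling, $t^*_\rho$ depends on $\eta$ and $L$ only through $\kappa$. We measure progress by the computable quantity

$$\mathcal E(x)=\sigma(x)/\sqrt s+\eta\|Ax-b\|.$$

The following estimates are standard consequences of (4); compare [1, Chapter 4].

**Lemma 2.1** *For all $x,u\in\mathbb R^n$,*

$$\mathcal E(x)\le K\Bigl(\frac{\|x\|_1-\|u\|_1}{\sqrt s}+2\eta\|Ax-b\|+3\mathcal E(u)\Bigr). \tag{6}$$

*If $T$ indexes the $\min\{2s,n\}$ largest entries of $x$, then*

$$\|x_T-u\|\le\tfrac72K\mathcal E(x)+3K\mathcal E(u). \tag{7}$$

*Proof* Let $h=x-u$, and let $S$ index the $s$ largest entries of $u$. The triangle inequality gives $\|h_{S^c}\|_1\le\|x\|_1-\|u\|_1+2\sigma(u)+\|h_S\|_1$. By (4),

$$\|h_{S^c}\|_1\le K\bigl(\|x\|_1-\|u\|_1+2\sigma(u)+\eta\sqrt s\|Ah\|\bigr). \tag{8}$$

Since $\sigma(x)\le\|h_{S^c}\|_1+\sigma(u)$, we obtain (6).

Next we show that $\|h\|\le3K(\mathcal E(x)+\mathcal E(u))$. By symmetry we may assume $\|x\|_1\le\|u\|_1$. Put $\omega=K(2\sigma(u)/\sqrt s+\eta\|Ah\|)$, and let $S'$ index the $s$ largest entries of $h$. Then (8) gives $\|h_{S'^c}\|_1\le\sqrt s\,\omega$, and (4) gives $\|h_{S'}\|\le\omega$. Hence $\|h_{S'^c}\|^2\le\|h_{S'^c}\|_\infty\|h_{S'^c}\|_1\le\omega^2$. So $\|h\|\le\sqrt2\,\omega$, which proves the claim.

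Finally, let $a$ be the $\ell_1$-norm of the second group of $s$ largest entries of $x$. Then $\|x_{T^c}\|^2\le a(\sigma(x)-a)/s\le\mathcal E(x)^2/4$, and (7) follows. □

The next lemma is the source of the iterated logarithm.

**Lemma 2.2** *Let $y^1,\dots,y^W$ be pairwise orthogonal vectors of norm at most 1, and let $g^k=A^\top y^k/L$. For every $V\ge2$, at most $4se^{4W/V}$ coordinates $i$ satisfy $s\sum_k(g_i^k)^2\ge V$.*

*Proof* Let $\theta$ be a standard Gaussian vector in $\mathbb R^W$. By (5), fewer than $s$ coordinates satisfy $\sqrt s\,|\sum_k\theta_kg_i^k|>\|\theta\|$. By rotation invariance, each coordinate counted in the lemma satisfies this inequality with probability at least

$$\mathbb P(V\theta_1^2>\|\theta\|^2)\ge\mathbb P\Bigl(\sum_{k\ge2}\theta_k^2\le2W\Bigr)\,\mathbb P(\theta_1^2>4W/V)\ge\tfrac14e^{-4W/V}.$$

Here we used Markov's inequality and $2\mathbb P(\theta_1^2>a)\ge\mathbb P(\chi_2^2>2a)=e^{-a}$. Taking the expected number of such coordinates proves the lemma. □

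The last lemma will let all stages of the method share the cost of finding the support.

**Lemma 2.3** *Let $R_j=2^{-j}R_0$, and let $F_0,F_1,\dots$ be subsets of a set $S$ with $|S|\le s$. If $\|u_{F_j}\|\le R_j$ for all $j$, then $\sum_j\|u_{F_j}\|_1^2/R_j^2\le8s$.*

*Proof* Discard the zero entries of $u_S$, and number the others so that their absolute values are $a_1\le a_2\le\cdots$. Put $t_0=0$, $t_i=(a_1^2+\dots+a_i^2)^{1/2}$, $r_j=\sqrt2R_j$ and $I_j=\{i\ge1:t_i\le r_j\}$.

We claim that $\|u_{F_j}\|_1\le\sum_{I_j}a_i$. This is clear if $F_j\subset I_j$. Otherwise the smallest value $a$ outside $I_j$ is at most $R_j$, so $\sum_{I_j}a_i^2>2R_j^2-a^2\ge\|u_{F_j}\|^2$. The claim then follows from

$$\sum_{F_j\setminus I_j}a_i\le\frac1a\sum_{F_j\setminus I_j}a_i^2\le\frac1a\sum_{I_j\setminus F_j}a_i^2\le\sum_{I_j\setminus F_j}a_i.$$

Since $a_i^2/t_i\le2(t_i-t_{i-1})$, the Cauchy–Schwarz inequality gives $(\sum_{I_j}a_i)^2\le2r_j\sum_{I_j}t_i$. The sum in the lemma is therefore at most $4\sum_i\sum_{j:\,r_j\ge t_i}t_i/r_j\le8s$. □

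## 3 The proximal method and its complexity

We first describe an inner proximal method with coordinatewise restarts (PM-CR), and then the outer loop that calls it. Let $d(a,w)=a\ln(a/w)-a+w$ for $a\ge0$ and $w>0$. This function is nonnegative.

**Algorithm 3.1** (PM-CR)

*Step 1.* Input a set $T$ with $|T|\le2s$, a center $c$ supported in $T$, a radius $R>0$, a level $\nu$, a tolerance $\delta>0$ and an integer $N\ge1$. Put

$$\Lambda=\lceil\log_2\ell\rceil,\qquad W=\lceil N/\Lambda\rceil,\qquad V_0=\max\{2\sqrt W,\ W/\ell\}.$$

Divide $1,\dots,N$ into at most $\Lambda$ consecutive *windows* of length at most $W$. Let $\pi(V_0)=\ell$, and let $\pi(V)=8W/V+\ln\Lambda$ for $V>V_0$. To *start coordinate $i$ with budget $V$* means to set

$$V_i=V,\qquad \gamma_i=\sqrt W/V,\qquad w_i^+=w_i^-=Re^{-\pi(V)}/\sqrt s.$$

Start every $i\notin T$ with budget $V_0$. Set $v=c$ and $k=1$.

*Step 2.* Let

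$$\mathcal C_k=\Bigl\{x:\ \|x\|_1\le\nu,\ \ \sum_{j<k}\langle y^j,Ax-b\rangle^2\le\delta^2\Bigr\}.$$

If $\mathcal C_k$ is empty, stop without output. Otherwise let $(z^k,z^+,z^-)$ minimize

$$\Phi(x,x^+,x^-)=\frac{\sqrt N}{2R}\|x-v\|^2+\sum_{i\notin T}\frac{d(x_i^+,w_i^+)+d(x_i^-,w_i^-)}{\gamma_i\sqrt s} \tag{9}$$

subject to $x\in\mathcal C_k$, $x^\pm\ge0$ and $x_i=x_i^+-x_i^-$ for $i\notin T$.

*Step 3.* Write the component of $Az^k-b$ orthogonal to $y^1,\dots,y^{k-1}$ as $a_ky^k$, with $a_k>0$ and $\|y^k\|=1$. If it vanishes, take $a_k=0$ and $y^k=0$. Compute $g^k=A^\top y^k/L$ and split it as

$$g^k=h^k+\phi^k/\sqrt s,$$

where $\phi_i^k=\sqrt s\,g_i^k$ if $i\notin T$ and $\sqrt s|g_i^k|\le1$, and $\phi_i^k=0$ otherwise.

*Step 4.* Set

$$v=z^k-\frac R{\sqrt N}h^k,\qquad w_i^\pm=z_i^\pm(1\mp\gamma_i\phi_i^k)\quad(i\notin T). \tag{10}$$

For each $i\notin T$, sum $(\phi_i^j)^2$ over the iterations $j\le k$ of the current window. If the sum exceeds $V_i$, start $i$ again with budget $2V_i$. If $k<N$, increase $k$ by one and go to Step 2.

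*Step 5.* Let $\bar a=\frac1N\sum_ka_k$. Output the average of those $z^k$ for which $a_k\le2\bar a$.

*Short runs.* If $N\le\ell$, replace the sum in (9) by $\|x_{T^c}\|_1/\sqrt s$, and omit the variables $x^\pm$, the weights and the budgets.

**Remark 3.1** An iteration uses two products. The set $\mathcal C_k$ is described by the stored vectors $A^\top y^j$ and numbers $\langle y^j,b\rangle$, so Step 2 uses none. Since $\gamma_i\le1/2$ and $|\phi_i^k|\le1$, update (10) preserves positivity. The minimizer of (9) exists by coercivity. It has $z_i^\pm>0$, because $x_i^+$ and $x_i^-$ can be increased together and $d(\cdot,w)$ has slope $-\infty$ at zero.

In the next two lemmas, $u$ is any vector with

$$\|u-c\|\le R,\qquad\|u\|_1\le\nu,\qquad\|Au-b\|\le\delta, \tag{11}$$

and $B=\|u_{T^c}\|_1/\sqrt s$. By Bessel's inequality, $u\in\mathcal C_k$ for every $k$.

**Lemma 3.1** *Under* (11), *the iterates of PM-CR satisfy*

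$$\sum_{k=1}^N\langle g^k,z^k-u\rangle\le C\Bigl(R\sqrt N+B\min\bigl\{N,\ \ell+\sqrt{N\ln\ell}\bigr\}\Bigr). \tag{12}$$

*Proof* By (5), $h^k$ consists of at most $3s$ entries of $g^k$, so $\|h^k\|^2\le3$. For the vector $v$ in (10) we therefore have

$$\frac{\sqrt N}{2R}\bigl(\|u-v\|^2-\|u-z^k\|^2\bigr)\le\langle h^k,u-z^k\rangle+\frac{3R}{2\sqrt N}. \tag{13}$$

Suppose first that $N\le\ell$. With $v$ as in Step 2, strong convexity of the subproblem gives

$$\frac{\sqrt N}{2R}\|u-z^k\|^2+\frac{\|z^k_{T^c}\|_1}{\sqrt s}\le\frac{\sqrt N}{2R}\|u-v\|^2+B.$$

Also $\langle\phi^k,z^k-u\rangle/\sqrt s\le\|z^k_{T^c}\|_1/\sqrt s+B$. Adding these inequalities to (13) and summing over $k$ bounds the left side of (12) by $2R\sqrt N+2BN$. This proves (12) in this case.

Now let $N>\ell$. Let $u^\pm$ be the positive and negative parts of $u$. We follow the nonnegative potential $\Phi(u,u^+,u^-)$ as $v$, $w^\pm$ and $\gamma$ change.

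Step 2 is a Bregman projection onto a convex set containing $(u,u^+,u^-)$. Hence replacing $(v,w^+,w^-)$ by $(z^k,z^+,z^-)$ does not increase the potential. For $|t|\le1/2$,

$$d(a,z(1-t))-d(a,z)=-a\ln(1-t)-tz\le t(a-z)+at^2.$$

Together with (13), this shows that update (10) then increases the potential by at most

$$\langle g^k,u-z^k\rangle+\frac{3R}{2\sqrt N}+\frac1{\sqrt s}\sum_{i\notin T}\gamma_i(\phi_i^k)^2|u_i|. \tag{14}$$

Starting coordinate $i$ with budget $V$ adds at most the new term of that coordinate. Since $\ln a\le a$, this term is at most

$$\frac V{\sqrt{sW}}\Bigl(\frac{\sqrt s\,u_i^2}R+\frac{2Re^{-\pi(V)}}{\sqrt s}+\pi(V)|u_i|\Bigr). \tag{15}$$

We also charge the starts in Step 1 by (15). The rest of the initial potential is at most $R\sqrt N/2$.

A window sum never exceeds $W$, so only budgets smaller than $W$ are doubled. As $W/\ell\le V_0\le2W$, there are at most $\Lambda$ possible budgets above $V_0$. All possible budgets are at most $2W$, and their sum is at most $4W$.

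A coordinate that receives a budget $V>V_0$ had a window sum above $V/2\ge2$. By Lemma 2.2, applied in each window, there are at most $4s\Lambda e^{8W/V}=4se^{\pi(V)}$ such coordinates. The bound $4se^{\pi(V)}$ also holds for $V=V_0$, because $n\le se^\ell$. Moreover $\|u_{T^c}\|\le R$. Over all starts, the first two terms of (15) thus contribute at most

$$\sum_V\frac V{\sqrt W}(R+8R)\le36R\sqrt W.$$

The third term contributes at most

$$B\sum_V\frac{V\pi(V)}{\sqrt W}\le B\bigl(2\ell+\sqrt W+8\Lambda\sqrt W+4\sqrt W\ln\Lambda\bigr)\le B\bigl(2\ell+13\Lambda\sqrt W\bigr).$$

It remains to sum the last term of (14). At the beginning of each iteration, the window sum of coordinate $i$ is at most $V_i$. Indeed, one iteration adds at most $1\le V_i$, so one doubling restores this bound. Split the run into at most $2\Lambda$ intervals on which both the window and $V_i$ are constant. On each of them, $\sum_k\gamma_i(\phi_i^k)^2\le2\gamma_iV_i=2\sqrt W$. The last term of (14) therefore contributes at most $4B\Lambda\sqrt W$.

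Since the final potential is nonnegative,

$$\sum_k\langle g^k,z^k-u\rangle\le38R\sqrt N+B\bigl(2\ell+17\Lambda\sqrt W\bigr).$$

From $N>\ell\ge\Lambda$ we get $\Lambda\sqrt W\le\sqrt{2N\Lambda}$ and $\ell+\sqrt{N\ln\ell}\le2N$. This gives (12). □

Orthogonality of the $y^k$ now gains a further factor $\sqrt N$ over ordinary averaging.

**Lemma 3.2** *Under* (11), *PM-CR outputs a vector $x$ with $\|x\|_1\le\nu$ and*

$$\|Ax-b\|\le4\delta+CL\Bigl(\frac RN+B\min\Bigl\{\frac1{\sqrt N},\ \frac\ell{N^{3/2}}+\frac{\sqrt{\ln\ell}}N\Bigr\}\Bigr). \tag{16}$$

*Proof* The bound on $\|x\|_1$ follows from convexity. Since $z^k\in\mathcal C_k$, the residual $Az^k-b$ differs from $a_ky^k$ by a vector of norm at most $\delta$. At least $N/2$ indices are used in Step 5, and the $y^k$ are orthogonal. Hence $\|Ax-b\|\le\delta+3\bar a/\sqrt N$. Furthermore,

$$N\bar a=\sum_k\langle y^k,Az^k-b\rangle\le L\sum_k\langle g^k,z^k-u\rangle+\sqrt N\,\delta.$$

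Now apply Lemma 3.1. □

**Algorithm 3.2** (Outer loop)

*Step 1.* Input $R_0>0$. Set $c^0=0$, $T_0=\emptyset$ and $j=0$.

*Step 2.* Put $R_j=2^{-j}R_0$ and $\Delta_j=R_j/(128K^2)$. For $N=1,2,4,\dots$, run PM-CR with $T_j$, $c^j$, $R_j$, $\delta=\Delta_j/\eta$ and each of the levels

$$\nu=\|c^j\|_1+i\sqrt s\,\Delta_j,\qquad i\in\mathbb Z,\quad|i|\le\lceil256K^2\rceil.$$

Stop this search at the first output $x$ with $\mathcal E(x)\le R_j/(8K)$.

*Step 3.* Let $T_{j+1}$ index the $\min\{2s,n\}$ largest entries of $x$, and set $c^{j+1}=x_{T_{j+1}}$. Increase $j$ by one and go to Step 2.

The following theorem covers noisy data and approximately sparse signals. The algorithm does not need to know $\mathcal E(u)$.

**Theorem 3.1** *Let Assumption 2.1 hold, with $\ell\ge2$ and $n\le se^\ell$. Let $b\in\mathbb R^m$, let $u$ be any vector with $\|u\|\le R_0$, and let $J\ge1$ be an integer. After at most $C_\rho\Psi(\kappa,\ell,J)$ products, Algorithm 3.2 reaches a center $c$ with*

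$$\|c-u\|\le\max\bigl\{2^{-J}R_0,\ 128K^2\mathcal E(u)\bigr\}. \tag{17}$$

*All later centers also satisfy* (17).

*Proof* By (7), every center produced in Step 3 satisfies

$$\|c^{j+1}-u\|\le\tfrac7{16}R_j+3K\mathcal E(u). \tag{18}$$

Let $j_*$ be the least $j$ such that $j=J$ or $\Delta_j<\mathcal E(u)$. We show by induction that the stages $j<j_*$ terminate and that $\|c^j-u\|\le R_j$ for $j\le j_*$. The bound holds for $j=0$.

Let $j<j_*$ and $\|c^j-u\|\le R_j$. Then $\mathcal E(u)\le\Delta_j$, and

$$\|u-c^j\|_1\le\sqrt{3s}\,R_j+\sigma(u)\le2\sqrt s\,R_j.$$

So one of the levels satisfies $\|u\|_1\le\nu\le\|u\|_1+\sqrt s\Delta_j$, and (11) holds for it. Put $\alpha_j=\|u_{T_j^c}\|_1/(\sqrt sR_j)$. By (16), the output for this level has $\eta\|Ax-b\|\le6\Delta_j$ whenever

$$N\ge N_j:=C_\rho\Bigl(\kappa+\min\bigl\{\kappa^2\alpha_j^2,\ (\kappa\alpha_j\ell)^{2/3}+\kappa\alpha_j\sqrt{\ln\ell}\bigr\}\Bigr).$$

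In that case (6) gives $\mathcal E(x)\le16K\Delta_j=R_j/(8K)$. Stage $j$ therefore ends after at most $C_\rho N_j$ products, and (18) gives $\|c^{j+1}-u\|\le R_j/2$. This completes the induction.

Since $R_{j_*}$ is at most the right side of (17), the center $c^{j_*}$ satisfies (17). By (18), so do all later centers.

To count the products, let $S$ index the $s$ largest entries of $u$. For $j<j_*$ we have $\|u_{S\setminus T_j}\|\le R_j$ and

$$\alpha_j\le\frac{\|u_{S\setminus T_j}\|_1}{\sqrt sR_j}+\frac{\mathcal E(u)}{R_j}.$$

The last terms form a geometric sequence bounded by $1/128$. Lemma 2.3 thus gives $\sum_{j<j_*}\alpha_j^2\le17$. By Hölder's inequality, $\sum\alpha_j\le C\sqrt J$ and $\sum\alpha_j^{2/3}\le CJ^{2/3}$. Hence $\sum_{j<j_*}N_j\le C_\rho\Psi(\kappa,\ell,J)$. □

## 4 The matching lower bound

We now construct matrices for which each product reveals only one more step of a martingale. The entries of the signal are the final values of the martingale, so the signal is sparse if the martingale usually ends at zero.

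**Definition 4.1** Let $M_0=0,M_1,\dots,M_N$ be a martingale on a finite probability space, with trivial initial $\sigma$-field. Suppose that its differences $d_k$ satisfy $\mathbb Ed_k^2>0$. Put

$$\xi_k=d_k/\mathbb Ed_k^2,\qquad\xi_0=\xi_{N+1}=0,\qquad Z_\theta=\sum_{k=1}^{N+1}\theta_k(\xi_k-\xi_{k-1}).$$

Let $p\in(0,1]$ and $\Gamma\ge1$. We call $(M_k)$ an *$(N,p,\Gamma)$-martingale* if $\mathbb P(M_N\ne0)\le p$ and

$$N\cdot\mathbb EM_N^2\cdot\mathbb E[fZ_\theta^2]\le\Gamma^2 \tag{19}$$

for every $\theta$ with $\|\theta\|\le1$ and every random variable $f$ with $0\le f\le1$ and $\mathbb Ef\le p$.

**Lemma 4.1** *Let $\ell\ge2$. There are $(N,p,\Gamma)$-martingales with $p\ge e^{-\ell}$ in each of the following cases:*

(a) *$N\ge1$ is arbitrary, $p=1$ and $\Gamma=2N$;*

(b) *$N\ge1$ is arbitrary and $\Gamma^2=12\max\{N,N^3/\ell^2\}$;*

(c) *$H\ge\ell$ is arbitrary, $N$ is some integer with $N\ge H\ln\ell$, and $\Gamma=CH\sqrt{\ln\ell}$.*

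*Proof* Write $Z_\theta=\sum_{k=1}^Nc_k\xi_k$, where $c_k=\theta_k-\theta_{k+1}$. Then $\sum c_k^2\le4$, and every sum of consecutive $c_k$ is at most 2 in absolute value.

(a) Take the simple random walk. Then $\mathbb EM_N^2=N$ and $\mathbb EZ_\theta^2\le4$.

(b) Put $\alpha=\frac12\min\{1,\ell/N\}$, and let $M_1$ be a uniform random sign. At each later step, independently, multiply by $1/(1-\alpha)$ with probability $1-\alpha$, and by zero otherwise. Then $p=(1-\alpha)^{N-1}\ge e^{-\ell}$ and $\mathbb EM_N^2=1/p$.

The variable $M_1\xi_k$ equals 1 while $M_k\ne0$. It equals $1-1/\alpha$ at the step where the martingale vanishes, and 0 afterwards. Hence $Z_\theta^2\le\sum_k(\xi_k-\xi_{k-1})^2\le3/\alpha^2$, and (19) follows.

(c) We first define a *round* of length $Q\ge1$. Let $X_0=0$. With independent uniform signs $\epsilon_k$, put

$$X_k=X_{k-1}+\frac{\epsilon_k}{4\sqrt Q}\mathbf 1\{|X_{k-1}|\le1/2\},\qquad1\le k<Q.$$

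Let $X_Q\in\{-1,1\}$ have conditional mean $X_{Q-1}$. Each of its values then has probability $1/2$.

For $k<Q$ we have $|X_k|\le3/4$ and $\mathbb EX_k^2\le1/16$, so $\mathbb P(|X_k|>1/2)\le1/4$. It follows that

$$\zeta_k=\frac{X_k-X_{k-1}}{\mathbb E(X_k-X_{k-1})^2},\qquad 1\le k\le Q,$$

satisfies

$$|\zeta_k|\le6\sqrt Q,\qquad\mathbb E[\zeta_k\mid X_Q=\pm1]=\mathbb E[\zeta_k(1\pm X_Q)]=\pm1. \tag{20}$$

Let $q=\lfloor\ell\rfloor$, and let $M_1$ be a uniform sign. Run independent rounds numbered $r=q,q-1,\dots,1$, in this order, where round $r$ has length $Q_r=\lceil H/r\rceil$. During a round, $M$ equals $1+X_k$ times its value at the start of that round. Thus each round ends by doubling $M$ or setting it to zero. We have

$$p=2^{-q}\ge e^{-\ell},\qquad\mathbb EM_N^2=1/p,\qquad H\ln\ell\le N=1+\sum_rQ_r\le CH\ln\ell.$$

Index the $\zeta_k$ by the steps of $M$. In a round that starts with $M\ne0$ we have $\xi_k=M_1\zeta_k$. In the other rounds $\xi_k=0$.

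For $r\ge1$ let $D_r$ be the event that $M$ first vanishes in round $r$, and let $D_0=\{M_N\ne0\}$. Then $\mathbb P(D_r)\le2^rp$. On $D_r$,

$$M_1Z_\theta=c_1+\sum_{r'\ge\max\{r,1\}}Y_{r'},\qquad Y_{r'}=\sum_{k\text{ in round }r'}c_k\zeta_k.$$

By (20) and Azuma's inequality, $Y_{r'}$ has squared sub-Gaussian norm at most $CQ_{r'}\sum_{k\text{ in round }r'}c_k^2$. Conditioning on $D_r$ conditions each round in the sum on an event of probability $1/2$. This keeps the rounds independent and at most doubles their tail probabilities.

By (20), the conditional mean of $M_1Z_\theta$ is a difference of two sums of consecutive $c_k$, so it is at most 4 in absolute value. Centering increases a sub-Gaussian norm by at most a constant factor. For independent centered variables, the squared norm of the sum is at most a constant times the sum of the squared norms [21, Section 2.6]. Since $1\le Q_{r'}\le4H/(r+1)$ for the rounds in the sum, there is an absolute constant $C_1$ such that

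$$\mathbb P(Z_\theta^2>a\mid D_r)\le2\exp\Bigl(-\frac{(r+1)a}{C_1H}\Bigr),\qquad a>0.$$

Consequently,

$$\mathbb E[fZ_\theta^2]\le C_1Hp+\mathbb E(Z_\theta^2-C_1H)_+\le C_1Hp\Bigl(1+2\sum_{r\ge0}2^re^{-r-1}\Bigr)\le CHp.$$

This gives (19) with $\Gamma^2=CH^2\ln\ell$. □

We shall use the following standard embedding fact. Given $U$ subspaces of $\mathbb R^n$ of dimension at most $2s$, and $\delta\in(0,1)$, there is a linear map $\Omega$ into $\mathbb R^{m'}$ with $|\|\Omega v\|^2-\|v\|^2|\le\delta\|v\|^2$ on all of them, provided that $m'\ge C\delta^{-2}(s+\ln U)$. It follows from the singular value bounds for Gaussian matrices [21, Theorem 4.6.1] and a union bound.

**Lemma 4.2** *Let $J\ge1$ be an integer. Suppose that there is an $(N,p,\Gamma)$-martingale with $p\ge e^{-\ell}$ and*

$$24\,\Gamma\sqrt\vartheta\le\kappa,\qquad\text{where }\vartheta=\min\{J,1/p\}.$$

*Let $s$ be sufficiently large in terms of $J$ and the martingale, let $n=\lfloor se^\ell\rfloor$, and let $m\ge C\rho^{-4}s\ell$. Then every matrix-vector method using fewer than $JN$ products has error greater than $2^{-J-2}$ on some instance of Definition 2.1 with these dimensions.*

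*Proof* We take $\eta=6$ and $L=\kappa/6$, and we may assume that exactly $JN-1$ products are requested. In this proof, $\mathcal O(\cdot)$ hides constants that depend only on $J$ and the martingale. Reserve disjoint blocks of coordinates, numbered $0,\dots,J$, each of size

$$n'=\Bigl\lfloor\frac s{2p(J+1)}\Bigr\rfloor.$$

They fit into $\{1,\dots,n\}$ because $p\ge e^{-\ell}$.

*Part 1: realizing the martingale by vectors.* We build vectors $\mathbf d_1,\dots,\mathbf d_{(J+1)N}$ one at a time. The first $N$ are supported in block 0, the next $N$ in block 1, and so on. Each will be orthogonal to its predecessors and to all vectors $x$ for which $Ax$ has been requested so far.

View the filtration as a tree of depth $N$ with positive transition probabilities. Initially all coordinates of a block sit at the root. To build the $k$th vector of the block, consider each node $a$ of depth $k-1$, and let $I_a$ be the set of coordinates sitting there. Choose a vertex of the polytope of arrays $\varpi_{i,a'}\ge0$, indexed by $i\in I_a$ and the children $a'$ of $a$, that satisfy

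$$\sum_{a'}\varpi_{i,a'}=1,\qquad\sum_{i\in I_a}\varpi_{i,a'}x_i=\mathbb P(a'\mid a)\sum_{i\in I_a}x_i. \tag{21}$$

Here $x$ runs over the all-ones vector and the requests so far. The polytope is nonempty, since it contains $\varpi_{i,a'}=\mathbb P(a'\mid a)$.

Give the new vector the entry $\sum_{a'}\varpi_{i,a'}d_k(a')$ at $i\in I_a$, and the entry zero outside the sets $I_a$. A vertex has at most $|I_a|+\mathcal O(1)$ nonzero entries. So all but $\mathcal O(1)$ coordinates of $I_a$ are assigned wholly to one child, and they move to that child. The others are *retired* and take no further part.

By (21) and the martingale property, the new vector is orthogonal to the requests and sums to zero on each $I_a$. The earlier vectors are constant on each $I_a$, so it is orthogonal to them too. Also $|I_a|\le\mathbb P(a)n'$ for every node, and only $\mathcal O(1)$ coordinates are retired. Hence $|I_a|=\mathbb P(a)n'-\mathcal O(1)$, and the $k$th vector of a block has squared norm $n'\mathbb Ed_k^2+\mathcal O(1)$.

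Put $\mu=(n'\mathbb EM_N^2)^{1/2}$ and define

$$\boldsymbol\xi_k=\frac{\mu\,\mathbf d_k}{\|\mathbf d_k\|^2},\qquad u^j=\frac1\mu\sum_{k\text{ in block }j}\mathbf d_k,\qquad u=\sum_{j=0}^J2^{-j-1}u^j.$$

For large $s$ we have $1/2\le\|u^j\|^2\le2$, so $\|u\|\le1$. The vector $u$ has at most $(J+1)pn'+\mathcal O(1)\le s$ nonzero entries.

Let $\boldsymbol\xi_0=0$. Put $\mathbf r_k=\boldsymbol\xi_k-\frac12\boldsymbol\xi_{k-1}$ if $k$ is the first index of a block, and $\mathbf r_k=\boldsymbol\xi_k-\boldsymbol\xi_{k-1}$ otherwise. Since $\langle\boldsymbol\xi_k,u\rangle=2^{-j-1}$ for $k$ in block $j$,

$$\langle\mathbf r_1,u\rangle=\tfrac12,\qquad\langle\mathbf r_k,u\rangle=0\quad(k\ge2). \tag{22}$$

*Part 2: answering the requests.* The matrix will be

$$A=\sqrt N\sum_ko_k\mathbf r_k^\top+\sum_lf_le_l^\top+\Omega P. \tag{23}$$

Call a unit vector of $\mathbb R^m$ *fresh* if it is orthogonal to all vectors $o_k,f_l$ chosen so far and to all $y$ for which $A^\top y$ has been requested. First build $\mathbf d_1$, choose a unit vector $o_1$, and announce $b=\frac12\sqrt No_1$.

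After the $i$th request is made, build $\mathbf d_{i+1}$ and choose a fresh $o_{i+1}$. If the request is $Ax$, consider the component of $x$ orthogonal to the existing $\mathbf d_k$ and $e_l$. If it is nonzero, normalize it to obtain a new $e_l$, and choose a fresh $f_l$. Answer the request using the terms of the two sums in (23) defined so far.

When the method stops, only the vectors of block $J$ remain to be built. Build them, and choose the remaining $o_k$ fresh. The vectors $\mathbf d_k$ and $e_l$ are all pairwise orthogonal, since each $e_l$ lies in the span of the requests and the $\mathbf d_k$ that existed when it was chosen. Let $P$ be the projector onto their orthogonal complement.

Choose $\Omega$ by the embedding fact, with $\delta=(\rho/12)^2$, for the images under $P$ of all coordinate subspaces of dimension $2s$. Take its range orthogonal to all $o_k$, all $f_l$ and all requested $y$. This excludes at most $3JN\le s$ dimensions, so our bound on $m$ suffices.

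Every answer agrees with (23). Indeed, if the $i$th request is $Ax$, then $Px=0$, and $x$ is orthogonal to the later $e_l$ and to $\mathbf r_k$ for $k\ge i+2$. If it is $A^\top y$, then $y$ is orthogonal to the later $o_k$ and $f_l$ and to the range of $\Omega$. By (22), $Au=b$.

*Part 3: the second inequality in* (4). Fix a block $j$. Number its vectors $\boldsymbol\xi_k$ locally from 1 to $N$, and put zero vectors at positions 0 and $N+1$. Let

$$\mathbf Z_\theta=\sum_{k=1}^{N+1}\theta_k(\boldsymbol\xi_k-\boldsymbol\xi_{k-1}),\qquad\Sigma_j(x)=\max_{\|\theta\|\le1}\langle\mathbf Z_\theta,x\rangle^2=\sum_{k=1}^{N+1}\langle\boldsymbol\xi_k-\boldsymbol\xi_{k-1},x\rangle^2.$$

At a coordinate that reaches the leaf $a$, the vector $(n'/\mu)\mathbf Z_\theta$ has the entry $Z_\theta(a)+\mathcal O(1/n')$. At a retired coordinate its entry is $\mathcal O(1)$.

Let $F$ be a set of at most $s$ coordinates, and put $f(a)=|F\cap I_a|/(\mathbb P(a)n')$ on the leaves. Then $0\le f\le1$ and $\mathbb Ef\le\min\{1,s/n'\}\le6\vartheta p$ for large $s$. Applying (19) to $f/(6\vartheta)$ gives

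$$N\|(\mathbf Z_\theta)_F\|^2=N\,\mathbb EM_N^2\,\mathbb E[fZ_\theta^2]+\mathcal O(1/n')\le6\vartheta\Gamma^2+\mathcal O(1/n').$$

The blocks are disjoint, and $\sum_k\langle\mathbf r_k,x\rangle^2\le2\sum_j\Sigma_j(x)$. For large $s$ and every $s$-sparse $x$ we thus obtain

$$\|Ax\|^2\le(13\vartheta\Gamma^2+2)\|x\|^2\le16\vartheta\Gamma^2\|x\|^2\le L^2\|x\|^2.$$

*Part 4: the first inequality in* (4). Return to the global numbering. For $h\in\mathbb R^n$ put

$$\alpha_j=\max_{k\text{ in block }j}|\langle\boldsymbol\xi_k,h\rangle|,\qquad\beta_j=\Bigl(N\sum_{k\text{ in block }j}\langle\mathbf r_k,h\rangle^2\Bigr)^{1/2}.$$

Summing the $\mathbf r_k$ within a block gives $\alpha_j\le\frac12\alpha_{j-1}+\beta_j$, with $\alpha_{-1}=0$. Hence $\sum\alpha_j^2\le4\sum\beta_j^2$. The projection of $h$ onto the span of the $\mathbf d_k$ therefore has squared norm

$$\sum_k\langle\boldsymbol\xi_k,h\rangle^2\frac{\|\mathbf d_k\|^2}{\mu^2}\le\sum_j\alpha_j^2\|u^j\|^2\le8N\sum_k\langle\mathbf r_k,h\rangle^2. \tag{24}$$

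It suffices to verify (4) when $S$ indexes the $s$ largest entries of $h$. Split $h$ into $s$-sparse pieces in order of decreasing magnitude. The sum of their norms is at most $\omega=2\|h_S\|+\|h_{S^c}\|_1/\sqrt s$. For any two pieces $x,x'$, the choice of $\Omega$ gives

$$|\langle\Omega Px,\Omega Px'\rangle-\langle Px,Px'\rangle|\le\delta\|x\|\|x'\|.$$

Thus $\|Ph\|^2\le\|\Omega Ph\|^2+\delta\omega^2$. The three parts of (23) have orthogonal ranges, so (24) yields $\|h\|^2\le8\|Ah\|^2+\delta\omega^2$. Hence $\|h_S\|\le3\|Ah\|+\rho\omega/12$, which implies

$$\|h_S\|\le6\|Ah\|+\frac\rho{\sqrt s}\|h_{S^c}\|_1.$$

*Part 5: conclusion.* Reverse the signs of all $\mathbf d_k$ in block $J$. This gives a second pair $(A',u')$ to which all the preceding arguments apply. It has the same $b$ and the same answers, so the method returns the same vector for both pairs. Since $\|u-u'\|=2^{-J}\|u^J\|>2^{-J-1}$, one of the two errors exceeds $2^{-J-2}$. □

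We can now prove the main result.

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that, for all $\rho\in(0,1)$, $\kappa\ge48$, $\ell\ge2$ and $0<\varepsilon\le1/8$,*

$$c_0\,\Psi\bigl(\kappa,\ell,\log_2(1/\varepsilon)\bigr)\le t_\rho^*(\kappa,\ell,\varepsilon)\le C_\rho\,\Psi\bigl(\kappa,\ell,\log_2(1/\varepsilon)\bigr).$$

*The lower bound holds for each $s$ that is sufficiently large in terms of $\kappa,\ell,\varepsilon$, with $n=\lfloor se^\ell\rfloor$ and any $m\ge C\rho^{-4}s\ell$.*

*Proof* The upper bound is Theorem 3.1 with $R_0=1$, $\mathcal E(u)=0$ and $J=\lceil\log_2(1/\varepsilon)\rceil$.

For the lower bound, let $J=\lfloor\log_2(1/\varepsilon)\rfloor-2\ge1$. This is within a constant factor of $\log_2(1/\varepsilon)$, and $\varepsilon\le2^{-J-2}$. Put $\bar\kappa=\kappa/\sqrt J$, so that

$$\Psi(\kappa,\ell,J)=J\Bigl(\kappa+\min\bigl\{\bar\kappa^2,\ (\bar\kappa\ell)^{2/3}+\bar\kappa\sqrt{\ln\ell}\bigr\}\Bigr).$$

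Suppose that a method reaches accuracy $\varepsilon$ with $t$ products. Then $t\ge JN$ for every martingale that satisfies the hypothesis of Lemma 4.2. Below, $c$ denotes a sufficiently small positive absolute constant.

Lemma 4.1(a) with $N=\lfloor\kappa/48\rfloor$ gives $t\ge J\lfloor\kappa/48\rfloor\ge J\kappa/96$.

Lemma 4.1(b) with $N=\lfloor c\min\{\bar\kappa^2,(\bar\kappa\ell)^{2/3}\}\rfloor$ gives

$$t\ge\tfrac c2J\min\{\bar\kappa^2,(\bar\kappa\ell)^{2/3}\}.$$

If this $N$ is zero, the same inequality follows from $t\ge J$.

Finally, put $H=c\bar\kappa/\sqrt{\ln\ell}$. If $H\ge\ell$, Lemma 4.1(c) gives $t\ge cJ\bar\kappa\sqrt{\ln\ell}$. If $H<\ell$, then $\bar\kappa\le C\ell\sqrt{\ln\ell}$, and so

$$\bar\kappa\sqrt{\ln\ell}\le C\bar\kappa^{2/3}\ell^{1/3}(\ln\ell)^{2/3}\le C(\bar\kappa\ell)^{2/3}.$$

In that case, removing the term $\bar\kappa\sqrt{\ln\ell}$ changes $\Psi$ by at most a constant factor. In both cases the bounds combine to give $t\ge c_0\Psi$. □

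**Remark 4.1** The lower bound places no restriction on how a deterministic method combines its products. It covers scheme (2) with $G_k=\tau_kI-\beta_kA^\top A$, whether definite or indefinite, and the linearized method of [3]. Any penalty, relaxation, extrapolation or restart rule is allowed, provided that it uses only the information in Definition 2.1.

## 5 Conclusions

Under the robust null space property with a fixed constant $\rho$, the worst-case deterministic matrix-vector complexity of compressive sensing is of order (3), for $\kappa\ge48$, $\ell\ge2$ and $J\ge3$. This limits what acceleration and indefinite proximal regularization can achieve for linearized augmented Lagrangian methods. The limit is attained by a proximal method whose parameters involve only the norm of $A$ on sparse vectors, and never $\|A\|$.

Three questions remain open. First, we have counted only products, and subproblem (9) is a convex program without a closed-form solution. We do not know whether a method with shrinkage steps alone attains (3). Second, the lower bound is proved only for deterministic methods, and its proof needs a very large $s$. Third, we have not determined the sharp dependence on $\rho$ as $\rho\to1$.
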